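# Machine Learning Model Trading with Private Verification: A Square-Root Law for Budget-Balanced Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The buyer of a machine learning (ML) model can check its accuracy on test data, but samples are costly and nobody else sees whether he tested or what he found. We determine the order of the resulting surplus loss under the best trading mechanism. The seller chooses accuracy from an interval, each test sample costs $c$, and a platform may use any communication protocol and any payments between the two parties. Utility and cost are smooth and commonly known, with a unique interior efficient accuracy at which surplus and marginal cost are positive. As $c\to0$, the least equilibrium loss is $\Theta(\sqrt c)$. The lower bound holds however large the payments are, because a buyer who resamples his test data can exactly imitate a seller who lowers quality. The upper bound is attained in an exact equilibrium of a mechanism that secretly orders one of two nearby accuracies. Random quality is necessary: if accuracy is confined to an interval of length $\Delta$, with $c\ll\Delta\ll\sqrt c$, the least loss is $\Theta(c/\Delta)$.

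## I. Introduction

A seller of ML models knows what she delivers, while the buyer can only estimate it. Li, Huang, Yang and Fan [1] study this information asymmetry in a market with posted prices, a finite list of models and a costly test of fixed size. They show that verification limits model deception but leaves payoffs below the complete information benchmark. Their experiments indicate that the gap closes as verification improves.

Their analysis concerns one trading rule. A platform could also use refunds, penalties, random audits, or comparisons between the two parties' reports. Part of the gap may therefore come from the rule and not from the asymmetry itself.

**Question 1.** *How much surplus must be lost under every trading mechanism?*

The difficulty is that the buyer has incentive problems of his own. If he expects an honest seller, he prefers not to test. If a bad result lowers the price, he prefers to report one. Meanwhile, the seller can lower accuracy by amounts that are too small to detect cheaply.

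**Question 2.** *Which mechanism makes the seller deliver, and the buyer test and report honestly, at the least loss?*

Li et al. also find that hiding the order from the seller helps neither party. Our mechanism instead randomizes the order and hides it from the buyer.

**Question 3.** *How much randomness in the delivered quality is needed?*

We answer these questions up to constant factors as the cost $c$ of a test sample tends to zero. Accuracy ranges over an interval, and utility and cost are smooth and commonly known. The efficient accuracy $\alpha^*$ is unique and interior, with surplus $S^*>0$ and marginal cost $\kappa>0$. The platform sees only messages, and it neither adds nor keeps money. Under these assumptions, our results are as follows.

- *A limit for all mechanisms.* Every equilibrium of every mechanism loses $\Omega(\sqrt c)$, whatever the size of the payments. If payments are at most $e^{o(1/\sqrt c)}$, the loss is at least $\frac14\kappa\sqrt{c\,\alpha^*(1-\alpha^*)/S^*}$ (Theorem 1).
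- *A mechanism of optimal order.* A mechanism with bounded payments has an exact equilibrium whose loss is within an absolute constant factor of that expression (Theorem 2). The optimal seller payoff is therefore $S^*-\Theta(\sqrt c)$ (Theorem 3). The cost curve need not be convex or follow a power law.
- *Necessity of random quality.* If accuracy is confined to an interval of length $\Delta$, with $c\ll\Delta\ll\sqrt c$, the least loss is $\Theta(c/\Delta)$. With deterministic accuracy, the loss does not vanish (Theorem 4).

## II. Related Work

Early studies of model markets [2], [3] address pricing without hidden delivery. The closest work is [1], from which we take the binary test outcomes and the convention that the seller bears her cost only if trade occurs. We replace its finite list of models by an interval, and its fixed test by private sequential sampling.

Contracts for delegated learning [4], [5] and auctions for data of unknown quality [6] also rely on statistical tests. Georgiadis and Szentes [7] design costly sequential monitoring, and Frick, Iijima and Ishii [8] study convergence to the first best as data become rich. *In these works, payments can depend on the test result. Here both the result and the act of testing are private.*

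MacLeod [9] and Levin [10] show that private evaluation requires destroying surplus. Rahman [11] motivates a costly monitor by secretly asking the worker to shirk and checking whether the monitor notices. Our secret order is an instance of his idea. In his setting a third party makes the payments, so monitoring can be made arbitrarily rare. Legros and Matthews [12] and Rahman and Obara [13] study budget-balanced partnerships, where the obstacle is a deviation that cannot be attributed to one player. Proposition 1 applies that principle. *These works do not determine how the loss depends on the cost of a sample.*

Whitmeyer and Zhang [14] show how to buy unverifiable information at its cost when the state is contractible. Our scoring rule is a construction of that kind for the log-likelihood-ratio cost of sequential sampling [15], [16]. The new issue is that the party who pays the score also controls the state. Our resampling deviation is related to sample amplification [17], and its exact version is a Bernoulli factory [18].

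Section III presents the model. Sections IV, V and VI answer the three questions, and Section VII concludes. All proofs are in the Appendix.

## III. System Model

### A. Models and Test Data

The seller (she) chooses an accuracy $\alpha\in[a,b]\subset(0,1)$. An interval is natural, since she can mix the predictions of two models in any proportion. If trade occurs, the buyer (he) obtains utility $U(\alpha)$ and the seller bears cost $C(\alpha)$. Write $S=U-C$.

**Assumption 1.** The functions $U$ and $C$ are commonly known and twice continuously differentiable. The surplus $S$ has a unique maximizer $\alpha^*$, which lies in $(a,b)$. Moreover, $S^*=S(\alpha^*)>0$ and $\kappa=C'(\alpha^*)>0$.

Each test sample costs the buyer $c$ and shows whether the model predicts correctly. The outcomes $X_1,X_2,\dots$ are independent Bernoulli$(\alpha)$ variables. Define
$$
v=\alpha^*(1-\alpha^*),\qquad \rho=\sqrt{cv/S^*}. \tag{1}
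$$
Thus $\rho$ is the standard error of a test that costs the entire surplus. All limits are taken as $c\to0$, with $U$, $C$, $a$ and $b$ fixed.

### B. ML Model Trading Process

- **Stage 1.** A platform commits to a *mechanism*: a randomized protocol with finitely many rounds of private messages, together with an outcome rule.
- **Stage 2.** After any initial messages, the seller privately chooses $\alpha$ and makes the model available for testing.
- **Stage 3.** Communication continues, and the buyer may privately draw samples at any time. The platform then chooses a trade decision $x\in\{0,1\}$ and a payment $t\in[-M,M]$ from the buyer to the seller.

The outcome depends only on the messages and the platform's randomness. The mechanism also specifies an outcome for a buyer who never answers. The bound $M\ge1$ is part of the mechanism and may depend on $c$ arbitrarily.

This class contains posted prices with a right to reject, refund menus, penalties and mediated audits. It excludes a platform that keeps or adds money, or that tests or alters the model.

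### C. Expected Payoffs

If the buyer draws $N$ samples, the payoffs are
$$
\pi_{buyer}=\mathbb E[xU(\alpha)-t-cN],\qquad \pi_{seller}=\mathbb E[t-xC(\alpha)].
$$
Equilibrium means Nash equilibrium, possibly in mixed strategies. In any equilibrium $\mathbb EN<\infty$, since the buyer can obtain a finite payoff by never sampling. The *loss* relative to complete information is
$$
L=S^*-\pi_{buyer}-\pi_{seller}=\mathbb E[S^*-xS(\alpha)+cN]. \tag{2}
$$

**Problem 1.** Find the infimum $L^*(c)$ of the loss over all mechanisms and their equilibria. Find also the supremum $\pi^*_{seller}(c)$ of the seller's equilibrium payoff subject to $\pi_{buyer}\ge0$.

## IV. The Limit of All Trading Mechanisms

### A. Imitating Model Deception

The platform cannot distinguish a worse model from a buyer who makes his data look worse.

**Definition 1 (Imitation).** An imitation is a procedure that produces fake outcomes one at a time from real samples and private coins, without knowing $\alpha$. For each $\alpha$, there must be a random $\beta\in[0,1]$ given which the fake outcomes are independent Bernoulli$(\beta)$ variables.

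Suppose the buyer runs his equilibrium strategy on the fake outcomes. We write $\mathbb E'$ and $\mathbb P'$ for the resulting play. In that play, $N$ counts the fake outcomes read and $N'$ counts the real samples drawn. Define the *waste* in equilibrium and under imitation by
$$
V=(1-x)S(\alpha)+cN,\qquad V'=(1-x)S(\alpha)+cN'.
$$

**Proposition 1.** *Let $\bar\beta$ be the point of $[a,b]$ nearest to $\beta$. For every equilibrium and every imitation,*
$$
\mathbb E'\big[x\,(C(\alpha)-C(\bar\beta))\big]\le \mathbb E'V'-\mathbb EV+(2M+\max|C|)\,\mathbb P'(\beta\notin[a,b]). \tag{3}
$$

The proof is in Appendix A. A payment that punishes the seller for poor results rewards the buyer for faking them. The cost saved by lowering quality must therefore be matched by additional waste.

### B. The Unavoidable Loss

**Theorem 1.** *Let Assumption 1 hold.*

1. *There is $K_0>0$, depending only on $U,C,a,b$, such that for all small $c$, every equilibrium of every mechanism has $L\ge K_0\kappa\rho$.*
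2. *If payments are capped at $M(c)$ with $\ln M(c)=o(c^{-1/2})$, this holds with $K_0=1/4$.*

The proof is in Appendix B. Cancelling trade wastes at most $S^*$. A mechanism with large penalties could try to waste much more, by demanding a very long test after a suspicious result.

Resampling defeats this threat. The buyer answers every request from a pool of about $S^*/c$ samples, which he buys only as needed, and he lowers the reported accuracy by $\rho$. His testing cost is then at most about $S^*$. We show that the waste under this imitation is $O(L)+o(\rho)$, whereas (3) requires it to rise by about $\kappa\rho$.

The argument uses the interval of accuracies. It does not apply to a seller who is confined to a fixed finite list.

## V. The Secret-Order Mechanism

### A. Mechanism Design

Fix a spread $\Delta=\Delta(c)$ with
$$
0<\Delta\le\rho,\qquad \Delta/c\to\infty. \tag{4}
$$
The main case is $\Delta=\rho$. The two possible orders are $\alpha_+=\alpha^*$ and $\alpha_-=\alpha^*-\Delta$.

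*1) Audits.* A deviation of size $w$ saves the seller about $\kappa w$. It can be deterred by a test of resolution $w$ that is run with probability of order $\kappa w/S^*$. We use one such test at each scale.

Let $Q=1024$, and let $z$ and $K$ be large absolute constants, chosen in Appendix D. Fix $\delta\in(0,v/8]$, independent of $c$, and put $J=[\alpha^*-4\delta,\alpha^*+4\delta]$ and $\eta=Q\kappa\delta/S^*$. Take $\delta$ small enough that
$$
J\subset[a,b],\qquad |C'|\le2\kappa\ \text{on }J,\qquad \eta\le\tfrac18,\qquad 8\eta(\max C-\min C)\le S^*. \tag{5}
$$
For $k\ge0$, set
$$
d=\frac{K\rho^2}{\Delta},\qquad d_k=2^kd,\qquad z_k=(k+1)z,\qquad n_k=\Big\lceil\frac{z_kv}{d_k^2}\Big\rceil. \tag{6}
$$
Let $\bar k$ be the largest $k$ with $d_k\le\delta$. By (4), $d\to0$ and $\bar k\to\infty$. Audit $k<\bar k$ has probability $q_k=Q\kappa d_k/S^*$. Audit $\bar k$ has the remaining probability $q_{\bar k}\ge1-\eta$.

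Audit $k$ stops with an *alarm* at the first $n\le n_k$ such that $|\sum_{i\le n}(X_i-\alpha^*)|\ge n_kd_k$. If there is no such $n$, it stops at $n_k$. A *record* is a binary string at which the audit stops.

*2) Scores.* Let $\operatorname{kl}$ denote the Kullback–Leibler divergence between Bernoulli laws. Put $D_+=\operatorname{kl}(\alpha_+,\alpha_-)$ and $D_-=\operatorname{kl}(\alpha_-,\alpha_+)$. For a record whose log-likelihood ratio of $\alpha_+$ against $\alpha_-$ is $y$, define
$$
g_+(y)=c\Big(\frac{y}{D_+}+\frac{1-e^{-y}}{D_-}\Big),\qquad g_-(y)=c\Big(\frac{-y}{D_-}+\frac{1-e^{y}}{D_+}\Big). \tag{7}
$$

*3) Protocol.* The mechanism uses two centers $\mu_+$ and $\mu_-$, both within $d/16$ of $\alpha^*$.

> **Mechanism 1.**
> 1. Draw $\theta\in\{+,-\}$ uniformly. Privately ask the seller for accuracy $\alpha_\theta$.
> 2. Independently draw $k$ with probability $q_k$. Ask the buyer for a record of audit $k$. If he gives none, set $x=t=0$ and stop.
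> 3. If the record has an alarm, cancel the trade. If $k=0$ and the record has no alarm and mean $\hat p$, cancel with probability $(\hat p-\mu_\theta)^2/(4d^2)$. Otherwise trade.
> 4. Charge the buyer $t=xU(\alpha_\theta)-g_\theta(y)$.

The probability in step 3 is at most one, because the absence of an alarm implies $|\hat p-\alpha^*|<d$.

### B. Model Verifying in Stage 3

**Proposition 2.** *Suppose the seller delivers the order. After every instruction $k$, running audit $k$ and reporting its record gives the buyer expected payoff zero. No sequential sampling and reporting strategy gives him more.*

The proof is in Appendix C. The price $U(\alpha_\theta)$ makes the buyer indifferent to cancellation. In expectation, the score reimburses honest testing exactly and never pays more than the cost of the samples drawn.

### C. Model Delivery in Stage 2

**Proposition 3.** *Let Assumption 1 and (4) hold. For all small $c$, the centers can be chosen so that, against an honest buyer, $\alpha_\theta$ is the seller's unique best response in $[a,b]$ to order $\theta$.*

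The proof is in Appendix D. The quadratic rule in audit $0$ makes the seller's payoff strictly concave near the order, and its center places the maximum exactly at the order. The other audits deter larger deviations. Stopping at an alarm bounds the score, so she cannot profit by provoking a badly scored report.

### D. The Optimal Seller Payoff

**Theorem 2.** *There is an absolute constant $K$ for which the following holds under Assumption 1 and (4). For all small $c$, obedience and honest reporting form an equilibrium of Mechanism 1, with*
$$
L\le K\kappa\rho^2/\Delta .
$$
*Payments satisfy $|t|\le\max|U|+S^*$. The buyer's expected payoff is zero, and the seller's is positive after either order.*

The proof is in Appendix E. Take $\Delta=\rho$, and note that $\pi_{seller}\le S^*-L$ whenever $\pi_{buyer}\ge0$. Theorems 1 and 2 then give the main result.

**Theorem 3 (Square-Root Law).** *Under Assumption 1, as $c\to0$,*
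$$
L^*(c)=\Theta(\sqrt c),\qquad \pi^*_{seller}(c)=S^*-\Theta(\sqrt c).
$$
*Suppose payments are capped at $M(c)\ge\max|U|+S^*$, with $\ln M(c)=o(c^{-1/2})$. Then for all small $c$, both shortfalls lie between $1/4$ and $K$ times*
$$
C'(\alpha^*)\sqrt{\frac{c\,\alpha^*(1-\alpha^*)}{S^*}}. \tag{8}
$$

**Example 1 (Power-Law Learning Curve).** Suppose that accuracy approaches a ceiling $\bar\alpha>b$ with a gap proportional to (training size)$^{-\gamma}$, and that cost is proportional to training size. Then $C(\alpha)\propto(\bar\alpha-\alpha)^{-1/\gamma}$, and (8) becomes
$$
\frac{C(\alpha^*)}{\gamma(\bar\alpha-\alpha^*)}\sqrt{\frac{c\,\alpha^*(1-\alpha^*)}{S^*}}.
$$
The loss is large when the learning curve is flat at $\alpha^*$, because a barely detectable drop in accuracy then saves a large cost.

## VI. Model Trading with Limited Order Randomness

A buyer may insist on a tight accuracy specification. Let $L^*(c,\Delta)$ be the infimum of the loss over all mechanisms and equilibria in which $\alpha$ lies almost surely in some fixed interval of length $\Delta$.

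**Theorem 4.** *Let Assumption 1 hold. If $\Delta\le\rho/3$ and $\Delta/c\to\infty$, then for all small $c$,*
$$
\frac{\kappa\rho^2}{5\Delta}\le L^*(c,\Delta)\le\frac{K\kappa\rho^2}{\Delta}.
$$
*If $\Delta=O(c)$, and in particular if $\Delta=0$, then $L^*(c,\Delta)$ is bounded away from zero as $c\to0$.*

The proof is in Appendix F. A buyer who nearly knows the accuracy can fabricate convincing data for free. Reaching the optimal rate therefore requires accuracy to vary by at least order $\sqrt c$. In [1], random delivery is a form of deception. Theorem 4 shows that, in our setting, every nearly efficient market needs some random delivery.

## VII. Conclusion

Under Assumption 1, private and costly verification causes a loss of order $\sqrt c$ in the best budget-balanced mechanism. Larger penalties and more elaborate protocols cannot improve this order. Two secret accuracies, a scoring rule and randomized audits attain it.

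Three questions remain open. First, our constant $K$ is very large, and we have not determined the sharp constant. Second, Theorem 2 constructs one equilibrium and does not exclude inefficient ones. Third, the mechanism uses the buyer's utility function, so privately known utilities would require a further screening argument.

## Appendix

Let $\omega$ collect all the randomness of the platform and of the two equilibrium strategies. Since $\alpha$ is chosen before any test, it is a function of $\omega$. Given $\omega$, the play is determined by the outcomes that the buyer reads. Write $\mathbb E_{\omega,\beta}$ for expectation when these are independent Bernoulli$(\beta)$ variables.

### A. Proof of Proposition 1

The buyer does not gain from the imitation, so
$$
\mathbb E'[xU(\alpha)-t-cN']\le\mathbb E[xU(\alpha)-t-cN].
$$
The seller can draw $\beta$ from its law given $\alpha$, deliver $\bar\beta$, and send all messages as if she had delivered $\alpha$. On the event $\beta\in[a,b]$, this produces the same law of $(\omega,\beta,x,t)$ as the imitation. She does not gain either, so
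$$
\mathbb E'[t-xC(\bar\beta)]-(2M+\max|C|)\,\mathbb P'(\beta\notin[a,b])\le\mathbb E[t-xC(\alpha)].
$$
Add the two inequalities. The payments cancel, and $\mathbb E'S(\alpha)=\mathbb ES(\alpha)$ gives (3). ∎

### B. Proof of Theorem 1

**Lemma 1.** *Fix $\omega$ with $\mathbb E_{\omega,\alpha}N<\infty$. Let $F\in[0,\bar F]$ be a function of the play. For $\beta\in(0,1)$ and $\lambda>0$,*
$$
(1-e^{-\lambda})\,\mathbb E_{\omega,\beta}F\le\lambda\,\mathbb E_{\omega,\alpha}F+\bar F\operatorname{kl}(\alpha,\beta)\,\mathbb E_{\omega,\alpha}N.
$$

*Proof.* Normalize $\bar F=1$. Let $\Lambda$ be the log-likelihood ratio of $\alpha$ against $\beta$ on the outcomes read. Convexity, a change of measure on $\{N<\infty\}$, and $e^s\ge1+s$ give
$$
1-(1-e^{-\lambda})\mathbb E_{\omega,\beta}F\ge\mathbb E_{\omega,\beta}e^{-\lambda F}\ge\mathbb E_{\omega,\alpha}e^{-\lambda F-\Lambda}\ge1-\lambda\mathbb E_{\omega,\alpha}F-\mathbb E_{\omega,\alpha}\Lambda.
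$$
By Wald's identity, $\mathbb E_{\omega,\alpha}\Lambda=\operatorname{kl}(\alpha,\beta)\mathbb E_{\omega,\alpha}N$. ∎

It suffices to consider a sequence of equilibria with $c\to0$ and $L\le\kappa\rho$. By (2) and the uniqueness of $\alpha^*$, we have $\alpha\to\alpha^*$ in probability.

In this proof, $\delta$ denotes a small constant such that $[\alpha^*-8\delta,\alpha^*+8\delta]\subset[a,b]$ and $S\ge S^*/2$ on that interval. Constants in $O(\delta)$ depend only on $U,C,a,b$. Steps 1–3 prove part 2, and Step 4 proves part 1.

**Step 1: The imitation.** Let $m=\lceil S^*/c\rceil$ and $n_{\rm p}=\lceil(c^{-1/2}\ln(M/c))^{1/2}\rceil$. Then $cn_{\rm p}=o(\rho)$, and both $n_{\rm p}$ and $m$ grow faster than $\ln(M/c)$.

The buyer first draws a pilot of $n_{\rm p}$ samples. Let $G$ be the event that its mean is within $2\delta$ of $\alpha^*$. Outside $G$, he passes on fresh real samples, so $\beta=\alpha$.

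On $G$, he keeps $m$ initially empty slots. For each fake outcome, he picks a uniformly random slot and fills it with a fresh sample if it is empty. He outputs its content, replaced by $0$ with probability $\rho/\alpha^*$.

For the analysis, imagine that all slots are filled in advance, with mean $p$. Given the slots, the fake outcomes are independent with success probability
$$
\beta=(1-\rho/\alpha^*)\,p,
$$
and $N'\le n_{\rm p}+\min\{N,m\}$.

Define the events $A=\{|\alpha-\alpha^*|\le3\delta\}$ and $R=G\cap A\cap\{|p-\alpha^*|\le4\delta\}$. Hoeffding's inequality gives $\mathbb P'(R)\to1$ and
$$
\mathbb P'(G\setminus R)\le2e^{-2n_{\rm p}\delta^2}+2e^{-2m\delta^2}=o(\rho/M).
$$
On $R$ we have $|\beta-\alpha^*|\le5\delta$ for small $c$. Hence the last term of (3) is $o(\rho)$.

Condition on $\omega$ and the pilot. Since $1/m\le\rho^2/v$, on $G\cap A$ the conditional moments satisfy
$$
\mathbb E'[\alpha-\beta]=\frac{\alpha\rho}{\alpha^*},\qquad \mathbb E'[(\alpha-\beta)^2]\le\Big(\frac{\alpha\rho}{\alpha^*}\Big)^2+\frac{\alpha(1-\alpha)}m\le(2+O(\delta))\rho^2. \tag{9}
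$$

**Step 2: The waste.** Put $B=\mathbb E_{\omega,\alpha}V$. On $A$ we have $B\ge c\,\mathbb E_{\omega,\alpha}N\ge0$. The integrand in (2) is nonnegative and at least $V$, so $\mathbb E[B\mathbf 1_A]\le L$.

On $A$, let $F=(1-x)S(\alpha)+c\min\{N,m\}$. Then $0\le F\le S^*+cm$ and $\mathbb E_{\omega,\alpha}F\le B$. We also have
$$
\frac{S^*+cm}{c}\le\frac{2v}{\rho^2}+1,\qquad \operatorname{kl}(\alpha,\beta)\le(1+O(\delta))\frac{(\alpha-\beta)^2}{2v}\quad\text{on }R.
$$
Apply Lemma 1 with $\lambda=1$, conditionally on $\omega$, the pilot and the slots. Averaging with (9) gives
$$
(1-e^{-1})\,\mathbb E'[F\mathbf 1_R]\le\mathbb E'[B\mathbf 1_R]+(2+O(\delta)+o(1))L. \tag{10}
$$
In particular, $\mathbb E'[F\mathbf 1_R]\le5L$ for small $\delta$ and $c$.

Outside $G$, the imitation has the equilibrium waste plus the pilot cost. On $G\setminus R$, $V'$ is bounded above and $B$ is bounded below by constants. Therefore
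$$
\mathbb E'V'-\mathbb EV\le\mathbb E'[(F-B)\mathbf 1_R]+o(\rho)\le\Big(\frac3{1-e^{-1}}-1+O(\delta)\Big)L+o(\rho). \tag{11}
$$
The numerical constant here is less than $3.75$.

**Step 3: The cost saving.** The integrand on the left of (3) vanishes outside $G$ and contributes $o(\rho)$ on $G\setminus R$. On $R$,
$$
C(\alpha)-C(\beta)=\kappa(\alpha-\beta)+O(\delta)|\alpha-\beta|.
$$
Moreover, $\mathbb P'(R,\,x=0)\le2\mathbb E'[F\mathbf 1_R]/S^*\to0$. By Cauchy–Schwarz and (9), removing the factor $x$ changes the expectation by $o(\rho)$. Using (9) again,
$$
\mathbb E'[x(C(\alpha)-C(\bar\beta))]\ge(1-O(\delta)-o(1))\,\kappa\rho. \tag{12}
$$
Combine (3), (11) and (12), and take $\delta$ small. This gives $\liminf L/(\kappa\rho)>1/4$, which proves part 2.

**Step 4: Arbitrary payments.** We modify the imitation so that $\beta\in[a,b]$ always holds. Fix a small $\delta$ and set $n_{\rm p}=\lceil c^{-1/4}\rceil$. Choose a constant $n_{\rm g}$ with $\sum_{n\ge n_{\rm g}}2e^{-2n\delta^2}\le\delta$.

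On $G$, precede each fake outcome by a fresh check. The check reads random slots, filling them as needed. It passes at the first $n\in[n_{\rm g},n_{\rm p}]$ at which the mean of its $n$ reads is within $5\delta$ of $\alpha^*$. If it passes, produce the outcome as before. If it does not, output a Bernoulli$(\alpha^*)$ coin.

Let $\varphi(p)$ be the probability of passing. Given the slots, the outcomes are independent with success probability
$$
\beta=\varphi(p)(1-\rho/\alpha^*)p+(1-\varphi(p))\alpha^*.
$$
If $|p-\alpha^*|\le6\delta$, then $|\beta-\alpha^*|\le7\delta$. Otherwise Hoeffding's inequality gives $\varphi(p)\le\delta$, so $|\beta-\alpha^*|\le\delta$. The last term of (3) is therefore zero for every $M$. We still have $\mathbb P'(G\setminus R)=o(\rho)$.

On $R$, the check has not passed after $n\in[n_{\rm g},n_{\rm p}]$ reads with probability at most $2e^{-2n\delta^2}$. This has two consequences.

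First, $\beta$ differs from its earlier value by $o(\rho)$ on $R$. Hence (10) and (12) still hold.

Second, the expected number of reads per fake outcome is at most a constant $K_1$ on $R$. Every outcome uses at least one read, so the number of filled slots is at most the number of reads used by the first $\min\{N,m\}$ outcomes. By Wald's identity, its conditional expectation is at most $K_1\mathbb E_{\omega,\beta}\min\{N,m\}$.

Thus (11) is replaced by
$$
\mathbb E'V'-\mathbb EV\le K_1\mathbb E'[F\mathbf 1_R]+o(\rho)\le5K_1L+o(\rho).
$$
The right side of (12) is at least $\kappa\rho/2$ for small $\delta$ and $c$. Part 1 follows with $K_0=1/(11K_1)$. ∎

### C. Proof of Proposition 2

When the seller obeys, the buyer's payoff is $g_\theta(y)-cN$. Giving no record has the same payoff as $y=0$, because $g_\pm(0)=0$.

Fix $k$ and any strategy, and write $\mathbb E_\pm$ for expectation given $\theta=\pm$. The scores are bounded, so we may assume $\mathbb E_\pm N<\infty$. Let $\Lambda$ be the log-likelihood ratio of $\alpha_+$ against $\alpha_-$ on the samples actually drawn. A change of measure and Wald's identity give
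$$
\mathbb E_-e^{y}=\mathbb E_+e^{y-\Lambda}\ge1+\mathbb E_+y-D_+\mathbb E_+N,
$$
$$
\mathbb E_+e^{-y}=\mathbb E_-e^{\Lambda-y}\ge1-\mathbb E_-y-D_-\mathbb E_-N.
$$
Hence, by (7),
$$
\mathbb E_+g_++\mathbb E_-g_-=\frac c{D_+}\big(\mathbb E_+y+1-\mathbb E_-e^y\big)+\frac c{D_-}\big(1-\mathbb E_-y-\mathbb E_+e^{-y}\big)\le c\,(\mathbb E_+N+\mathbb E_-N).
$$
Given $k$, the two orders are equally likely, so the buyer's expected payoff is at most zero. Honest reporting has $y=\Lambda$ and attains equality. ∎

### D. Proof of Proposition 3

Put $\varepsilon=1/(8Q)$. We first choose $z\ge192$ large, and then $K\ge36z$ large. Neither choice depends on $U$, $C$, $a$ or $b$.

Fix $\theta$, and write $\alpha=\alpha_\theta$ and $\mu=\mu_\theta$. If the seller delivers $\beta$, let $P(\beta)$ be the probability of cancellation and $\Gamma(\beta)$ the expected score. Her payoff is
$$
\Pi(\beta)=(1-P(\beta))(U(\alpha)-C(\beta))-\Gamma(\beta). \tag{13}
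$$
All estimates below are uniform over $|\mu-\alpha^*|\le d/16$.

**Step 1: Preliminary facts.** Since $\delta\le v/8$, we have $v/2\le\beta(1-\beta)\le3v/2$ on $J$. From (4) and (6), for $k\le\bar k$,
$$
\Delta\le d/K,\qquad n_k\le2z_kv/d_k^2,\qquad n_kd_k\ge1.
$$
Write $q_k=\nu_kQ\kappa d_k/S^*$. Then $\nu_k=1$ for $k<\bar k$, and $1\le\nu_{\bar k}\le2/\eta$. Since $\bar k\to\infty$, every fixed summable sequence $s_k\ge0$ satisfies $\sum_{k\le\bar k}\nu_ks_k\le\sum_{k\ge0}s_k+o(1)$.

We regard audit $k$ as a function of $n_k$ outcomes, including any that are never drawn. For every function $h$ of these outcomes, every $\beta\in J$ and $j=0,1,2$,
$$
|\partial_\beta^j\,\mathbb E_\beta h|\le6z_kd_k^{-j}\,(\mathbb E_\beta h^2)^{1/2}. \tag{14}
$$
To see this, put $\xi_i=(X_i-\beta)/(\beta(1-\beta))$. The likelihood ratio of $\beta+s$ against $\beta$ is $\prod_i(1+s\xi_i)$. The derivative therefore equals $j!\,\mathbb E_\beta[he_j]$, where $e_j$ is the $j$th elementary symmetric polynomial in the $\xi_i$. We have $\mathbb E_\beta e_j^2=\binom{n_k}j(\beta(1-\beta))^{-j}$ and $n_k/(\beta(1-\beta))\le4z_k/d_k^2$. Cauchy–Schwarz gives (14).

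**Step 2: The score is a small perturbation.** A record of length $n$ in audit $k$ has
$$
y=u\sum_{i\le n}(X_i-\alpha^*)+nD_+,\qquad u=\ln\frac{\alpha_+(1-\alpha_-)}{\alpha_-(1-\alpha_+)}.
$$
Here $u\sim\Delta/v$ and $D_\pm\sim\Delta^2/(2v)$. By the stopping rule, the sum has absolute value at most $2n_kd_k$. For small $c$, it follows that
$$
|y|\le3\Delta n_kd_k/v\le6z_k\Delta/d_k\le6z/K\le1.
$$
Using $|1-e^{\pm y}|\le(e-1)|y|$ and $cv=S^*\rho^2$, we obtain
$$
|g_\theta(y)|\le\frac{6cv}{\Delta^2}|y|\le\frac{36S^*z_k2^{-k}}K\le S^*. \tag{15}
$$
Summing over audits gives $\sup_{[a,b]}|\Gamma|=O(d\bar k^2)=o(1)$. For $j=1,2$ and $\beta\in J$, (14) and (15) give
$$
|\Gamma^{(j)}(\beta)|\le\frac{216Q\kappa d^{1-j}}K\sum_k\nu_kz_k^22^{-k}\le\varepsilon\kappa d^{1-j}, \tag{16}
$$
once $K$ is large enough in terms of $z$.

**Step 3: Cancellation near the order.** Let $\beta\in I=[\alpha^*-d/2,\alpha^*+d/2]$. We use the maximal form of Bernstein's inequality [19]:
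$$
\mathbb P_\beta\Big(\max_{l\le n}\Big|\sum_{i\le l}(X_i-\beta)\Big|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2n\beta(1-\beta)+2s/3}\Big).
$$
An alarm in audit $k$ requires such a deviation with $n=n_k$ and $s=n_kd_k/2$. It therefore has probability at most $2e^{-z_k/16}$.

Let $\hat p$ be the mean of all $n_0$ outcomes of audit $0$, and put $f=(\hat p-\mu)^2/(4d^2)$. Given the outcomes, that audit cancels with probability $f+(1-f)\mathbf 1_{\rm alarm}$.

Bernstein's inequality also gives $\mathbb P_\beta(|\hat p-\beta|\ge sd)\le2e^{-zs^2/(3+s)}$. Hence $\mathbb E_\beta(1-f)^4$ is bounded by an absolute constant that does not depend on $z$. By Hölder's inequality, $(1-f)\mathbf 1_{\rm alarm}$ has $L^2$ norm at most $A_0e^{-z_0/64}$, for another such constant $A_0\ge2$. The alarm indicator of audit $k\ge1$ has $L^2$ norm at most $A_0e^{-z_k/64}$.

By (14), these alarm terms contribute at most
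$$
6A_0\,d^{1-j}\sum_k\nu_k2^kz_ke^{-z_k/64}
$$
in absolute value to the $j$th derivative of $S^*P/(Q\kappa)$. For large $z$, this is at most $\varepsilon d^{1-j}/2$. The remaining term is
$$
\frac{S^*q_0}{Q\kappa}\,\mathbb E_\beta f=\frac{(\beta-\mu)^2}{4d}+\frac{\beta(1-\beta)}{4dn_0}.
$$
Its second summand is at most $d/z$, and the first two derivatives of that summand are $O(d)$. Thus, for large $z$ and small $c$,
$$
S^*P(\beta)=Q\kappa\Big[\frac{(\beta-\mu)^2}{4d}+r(\beta)\Big],\qquad |r^{(j)}|\le\varepsilon d^{1-j}\ \text{on }I,\quad j=0,1,2. \tag{17}
$$

**Step 4: Local optimality.** Uniformly on $I$, we have $P=o(1)$, $P'=O(1)$, $C'=\kappa+o(1)$ and $U(\alpha)-C(\beta)=S^*+o(1)$. Differentiating (13) and using (16) and (17) gives
$$
\Big|\Pi'(\beta)+\kappa+\frac{Q\kappa(\beta-\mu)}{2d}\Big|\le(Q+1)\varepsilon\kappa+o(1)\le\frac\kappa2,
$$
$$
d\,\Pi''(\beta)\le-Q\kappa\big(\tfrac12-\varepsilon\big)+\varepsilon\kappa+o(1)<0.
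$$
The first bound shows that $\Pi'(\alpha)<0$ when $\mu=\alpha$, and that $\Pi'(\alpha)>0$ when $\mu=\alpha+4d/Q$. By continuity, some $\mu$ between these values gives $\Pi'(\alpha)=0$. Choose this center, which is within $d/16$ of $\alpha^*$.

The second bound makes $\alpha$ the unique maximizer of $\Pi$ on $I$. By (17),
$$
S^*P(\alpha)\le\kappa d\,(4/Q+Q\varepsilon)\le\kappa d/4. \tag{18}
$$

**Step 5: Global optimality.** Let $w=|\beta-\alpha^*|\ge d/2$. From (13),
$$
\Pi(\beta)-\Pi(\alpha)=(1-P(\beta))(C(\alpha)-C(\beta))+\Gamma(\alpha)-\Gamma(\beta)+S(\alpha)P(\alpha)-S(\alpha)P(\beta). \tag{19}
$$

First suppose $w\le4\delta$. Then $|\beta-\alpha|\le9w/8$. By (5), (16) and (18), all terms except the last sum to at most
$$
\tfrac98(2+\varepsilon)\kappa w+\tfrac12\kappa w\le3\kappa w.
$$
Since $S(\alpha)\to S^*$, it suffices to prove $S^*P(\beta)\ge4\kappa w$. There are two cases.

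- *Case $w\le2d$.* Audit $0$ cancels with probability at least $\min\{1,f\}$. By Chebyshev's inequality, $|\hat p-\beta|\le d/8$ with probability at least $1-96/z\ge1/2$. On that event $|\hat p-\mu|\ge d/4$, so $f\ge1/64$. Therefore $S^*P(\beta)\ge Q\kappa d/128\ge4\kappa w$.
- *Case $w>2d$.* Take the largest $k\le\bar k$ with $2d_k\le w$. Then $w<8d_k$. By Chebyshev's inequality, the mean of $n_k$ outcomes is within $d_k$ of $\beta$ with probability at least $1/2$. On that event audit $k$ has an alarm. Therefore $S^*P(\beta)\ge Q\kappa d_k/2\ge4\kappa w$.

Finally suppose $w>4\delta$. Audit $\bar k$ has no alarm with probability at most $1/(36n_{\bar k}\delta^2)$, which tends to zero. Hence $P(\beta)\ge1-2\eta\ge3/4$ for small $c$. By (5), (18) and $\sup|\Gamma|=o(1)$, the right side of (19) is at most $S^*/4-3S^*/4+o(1)<0$. ∎

### E. Proof of Theorem 2

Propositions 2 and 3 give the equilibrium and the buyer's payoff. The payment bound follows from (15). After either order, the seller's payoff is $\Pi(\alpha_\theta)=S^*-o(1)>0$.

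The loss has three parts. Ordering $\alpha_-$ loses $S^*-S(\alpha_-)=o(\Delta)=o(d)$, since $S'(\alpha^*)=0$. Cancellation loses at most $\kappa d/4$, by (18). Testing costs at most
$$
c\sum_kq_kn_k\le2Q\kappa\frac{\rho^2}d\sum_k\nu_kz_k2^{-k}\le\frac{\kappa d}4
$$
for large $K$, because $\rho^2/d=\Delta/K\le d/K^2$. Hence $L\le\kappa d=K\kappa\rho^2/\Delta$ for small $c$. ∎

### F. Proof of Theorem 4

The upper bound is Theorem 2. For the lower bounds, consider any sequence of equilibria with $L\to0$ and $\alpha\in[\alpha_0,\alpha_0+\Delta]$ almost surely, where $0<\Delta\le\rho/3$. We claim that
$$
L\ge(1-o(1))\frac{\kappa\rho^2}{4\Delta}. \tag{20}
$$

Since $L\to0$, we have $\alpha_0\to\alpha^*$. Let the buyer fabricate outcomes with the constant $\beta=\alpha_0-\Delta$. Then $N'=0$, $\beta\in[a,b]$ for small $c$, and $\Delta\le\alpha-\beta\le2\Delta$.

Put $F=(1-x)S(\alpha)\in[0,S^*]$ and $\lambda=4\Delta^2/\rho^2\le4/9$. Then
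$$
S^*\operatorname{kl}(\alpha,\beta)\le(1+o(1))\frac{2S^*\Delta^2}v=(1+o(1))\frac{c\lambda}2.
$$
Lemma 1 and the inequality $1-e^{-\lambda}\ge\lambda/(1+\lambda)$ give
$$
\mathbb E'F\le(1+\lambda)\mathbb EF+(1+o(1))\frac{1+\lambda}2\,c\,\mathbb EN\le(1+\lambda)\mathbb EF+c\,\mathbb EN.
$$
It follows that $\mathbb E'V'-\mathbb EV\le\lambda\mathbb EF\le\lambda L$. It also follows that $\mathbb E'F\le2L$, so $\mathbb P'(x=0)\to0$. The left side of (3) is therefore at least $(1-o(1))\kappa\Delta$, and its last term is zero. This proves (20).

Suppose $\Delta/c\to\infty$. A sequence with $L<\kappa\rho^2/(5\Delta)$ would have $L\to0$ and would contradict (20).

Suppose instead that $\Delta\le B_0c$ for a constant $B_0>0$. Enlarge the interval to length $B_0c$. If $L\to0$ along some sequence, then (20) gives $L\ge(1-o(1))\kappa v/(4B_0S^*)$, a contradiction. ∎

## References

[1] X. Li, J. Huang, K. Yang, and C. Fan, "Machine learning model trading with verification under information asymmetry," arXiv:2601.07510, 2026.

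[2] L. Chen, P. Koutris, and A. Kumar, "Towards model-based pricing for machine learning in a data marketplace," in *Proc. ACM SIGMOD*, 2019.

[3] A. Agarwal, M. Dahleh, and T. Sarkar, "A marketplace for data: An algorithmic solution," in *Proc. ACM EC*, 2019.

[4] E. Saig, I. Talgam-Cohen, and N. Rosenfeld, "Delegated classification," in *Proc. NeurIPS*, 2023.

[5] N. Ananthakrishnan, S. Bates, M. I. Jordan, and N. Haghtalab, "Delegating data collection in decentralized machine learning," in *Proc. AISTATS*, 2024.

[6] Y. Hu, M. J. Wainwright, and S. Bates, "Buying data of unknown quality: Statistical information procurement auctions," arXiv:2604.08821, 2026.

[7] G. Georgiadis and B. Szentes, "Optimal monitoring design," *Econometrica*, vol. 88, 2020.

[8] M. Frick, R. Iijima, and Y. Ishii, "Monitoring with rich data," working paper, 2023.

[9] W. B. MacLeod, "Optimal contracting with subjective evaluation," *American Economic Review*, vol. 93, 2003.

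[10] J. Levin, "Relational incentive contracts," *American Economic Review*, vol. 93, 2003.

[11] D. Rahman, "But who will monitor the monitor?" *American Economic Review*, vol. 102, 2012.

[12] P. Legros and S. A. Matthews, "Efficient and nearly-efficient partnerships," *Review of Economic Studies*, vol. 60, 1993.

[13] D. Rahman and I. Obara, "Mediated partnerships," *Econometrica*, vol. 78, 2010.

[14] M. Whitmeyer and K. Zhang, "Buying opinions," arXiv:2202.05249, 2022.

[15] S. Morris and P. Strack, "The Wald problem and the relation of sequential sampling and ex-ante information costs," working paper, 2019.

[16] L. Pomatto, P. Strack, and O. Tamuz, "The cost of information: The case of constant marginal costs," *American Economic Review*, vol. 113, 2023.

[17] B. Axelrod, S. Garg, V. Sharan, and G. Valiant, "Sample amplification: Increasing dataset size even when learning is impossible," in *Proc. ICML*, 2020.

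[18] M. S. Keane and G. L. O'Brien, "A Bernoulli factory," *ACM Transactions on Modeling and Computer Simulation*, vol. 4, 1994.

[19] D. A. Freedman, "On tail probabilities for martingales," *Annals of Probability*, vol. 3, 1975.
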